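# A SHORT PROOF OF LÁSZLÓ'S LOCAL-TO-GLOBAL THEOREM FOR θ-MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** László proved that a locally central θ-monotone multivalued operator with convex domain is θ-monotone, provided that θ satisfies the triangle inequality along segments. We give a short, self-contained proof of this theorem. It consists of one addition of inequalities and one classical supremum argument, and it uses no covering, subdivision or continuity. The same proof gives the strict version of the theorem, and it needs the local hypothesis only along segments.

*Mathematics Subject Classification:* 47H05, 26A48.

*Key words and phrases:* θ-monotone operator, Locally monotone operator, Creeping lemma.

## 1. INTRODUCTION

For operators with convex domain, the passage from local to global monotonicity goes back to Minty [10]. It has since been studied for several kinds of monotonicity and several meanings of the word "local" (see for instance [3, 6, 7, 9]). In [8] László established it for a notion that covers many monotonicity concepts at once.

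Let $X$ be a real Banach space with dual $X^*$, and let $T:X\to 2^{X^*}$ be an operator with domain $D(T)=\{x\in X: Tx\neq\emptyset\}$. Throughout, $\theta:X\times X\to\mathbb R$ is a symmetric function.

**Definition 1.1** ([8]). The operator $T$ is *θ-monotone* if all $p,q\in D(T)$ satisfy

$$\langle v-u,\,q-p\rangle\ \ge\ \theta(p,q)\,\|q-p\|\quad\text{for all } u\in Tp,\ v\in Tq. \tag{1}$$

It is *strictly θ-monotone* if, moreover, the inequality is strict whenever $p\ne q$.

The choice $\theta(p,q)=C\|p-q\|$ gives Minty–Browder monotonicity for $C=0$, strong monotonicity for $C>0$ and relaxed monotonicity for $C<0$.

Our subject is the local-to-global theorem announced in the abstract of [8] and proved there as Theorem 4.5. That proof is the only one of the full statement known to us. It takes a minimal finite cover of a segment by balls, orders their centers, inserts points in the consecutive overlaps, and sums inequalities in two stages.

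Shorter proofs are known when $\theta=0$ and the local hypothesis is stronger. Chieu, Lee, Mordukhovich and Nghia [3, Lemma 3.4] use a finite cover and a telescoping sum. The closest work is by Khanh, Khoa, Martínez-Legaz and Mordukhovich [7, Theorem 3.1], who give two proofs for single-valued operators that are continuous on segments. One uses an equivalence relation and connectedness, and the other uses the least element of a closed set of parameters.

The proof below also uses a relation and an extremal point. The observation is that (1), viewed as a relation between $p$ and $q$, is transitive along a directed segment, and that a single supremum then suffices. The supremum argument is not new. It is the usual proof that a real function increasing at every point is increasing, and it appears in abstract form in Ford's interval-additive propositions [5] and in the creeping lemma of Moss and Roberts [11] (see [4] for the history). We write it out in full, so no proof in this note depends on a cited result.

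Section 2 contains the proof, two variants, and a first-order criterion that follows from them. Section 3 is independent and gives a direct proof of the finite dimensional local boundedness theorem of [8]. Section 4 compares the main proof with the earlier ones.

## 2. LOCALLY CENTRAL θ-MONOTONE OPERATORS

We first recall the two hypotheses of the theorem. For $p,q\in D(T)$, write $p\sim q$ when (1) holds. This relation is symmetric. It is also reflexive, since for $p=q$ inequality (1) reads $0\ge0$. We denote closed and open segments by $[p,q]$ and $(p,q)$.

**Definition 2.1** ([8, Definition 4.1]). The operator $T$ is *locally central θ-monotone* if every $z\in D(T)$ has an open neighborhood $U_z$ such that $p\sim z$ for all $p\in U_z\cap D(T)$.

**Definition 2.2** ([8, Definition 4.3]). The function θ has the *(m) property* on a convex set $D$ if $\theta(p,q)+\theta(q,r)\ge\theta(p,r)$ for all distinct $p,r\in D$ and all $q\in(p,r)$.

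**Theorem 2.3** (László [8, Theorem 4.5]). *Suppose that $D(T)$ is convex, that θ has the (m) property on $D(T)$, and that $T$ is locally central θ-monotone. Then $T$ is θ-monotone.*

*Proof.* Let $x,y\in D(T)$ be distinct. Order the segment $[x,y]\subseteq D(T)$ from $x$ to $y$. On this segment,

$$p\le q\le r\ \text{ and }\ p\sim q\sim r\quad\Longrightarrow\quad p\sim r. \tag{2}$$

This is trivial if $q\in\{p,r\}$. Otherwise $q-p$, $r-q$ and $r-p$ are positive multiples of one unit vector $e$. Pick $w\in Tq$. For all $u\in Tp$ and $v\in Tr$,

$$\langle v-u,e\rangle=\langle w-u,e\rangle+\langle v-w,e\rangle\ \ge\ \theta(p,q)+\theta(q,r)\ \ge\ \theta(p,r),$$

and multiplying by $\|r-p\|$ gives $p\sim r$.

The set $A=\{p\in[x,y]: x\sim p\}$ contains $x$. Let $z=\sup A$ and choose $p\in A\cap U_z$. Every $q\in[z,y]\cap U_z$ satisfies

$$x\sim p\sim z\sim q,$$

so $q\in A$ by (2). Hence no such $q$ exceeds $z$, which forces $z=y$. Taking $q=y$ gives $x\sim y$. ∎

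**Remark 2.4.** Redefine $p\sim q$ to mean that either $p=q$, or (1) holds with strict inequality for all $u\in Tp$, $v\in Tq$. The same proof then shows that, under the same assumptions on $D(T)$ and θ, a strictly locally central θ-monotone operator is strictly θ-monotone. This is [8, Remark 4.7].

**Remark 2.5.** The proof uses only $U_z\cap[x,y]$. Thus in Theorem 2.3 and Remark 2.4 the local hypothesis can be weakened to the following: for every segment $[x,y]\subseteq D(T)$ and every $z\in[x,y]$, one has $p\sim z$ for all $p\in[x,y]$ sufficiently close to $z$. The required closeness may depend on the segment.

This weaker hypothesis is what directional derivatives provide, as the next result shows.

**Corollary 2.6.** *Let $D\subseteq X$ be convex, let θ have the (m) property on $D$, and let $T:D\to X^*$ be single-valued. Then $T$ is θ-monotone if and only if*

$$\liminf_{t\downarrow0}\frac{\langle T(z+th)-Tz,\,h\rangle-\theta(z,z+th)\|h\|}{t}\ \ge\ 0 \tag{3}$$

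*for all $z\in D$ and all $h\ne0$ with $z+h\in D$. If (3) is always strict, then $T$ is strictly θ-monotone.*

*Proof.* If $T$ is θ-monotone, the numerator in (3) is nonnegative for $0<t\le 1$.

Conversely, assume (3) and let $\varepsilon>0$. The function $\theta_\varepsilon(p,q)=\theta(p,q)-\varepsilon\|p-q\|$ has the (m) property, because length is additive along segments. For small $t>0$ the quotient in (3) is at least $-\varepsilon\|h\|^2$. Multiplying by $t^2$ gives

$$\langle T(z+th)-Tz,\,th\rangle\ \ge\ \theta_\varepsilon(z,z+th)\,\|th\|.$$

For $z\in[x,y]\subseteq D$, apply this with each nonzero $h\in\{x-z,\,y-z\}$. By Remark 2.5, $T$ is $\theta_\varepsilon$-monotone. Now let $\varepsilon\downarrow0$.

If (3) is always strict, the last display holds strictly with $\varepsilon=0$ for small $t>0$, and Remarks 2.4 and 2.5 apply. ∎

Corollary 2.6 contains the global conclusions of [8, Theorem 4.9 and Remark 4.10], which concern $C^1$ operators on open convex subsets of a Hilbert space.

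We end the section by noting that neither structural assumption of Theorem 2.3 can be omitted.

**Example 2.7.** Let $X=\mathbb R$. For $Tx=x$ and $\theta(p,q)=|p-q|^2$, inequality (1) holds exactly when $|p-q|\le1$. Here the (m) property fails. For $\theta=0$ and $Tx=-1/x$ on $\mathbb R\setminus\{0\}$ (see [3, Example 3.6]), inequality (1) holds exactly when $pq>0$. Here the domain is not convex. Both operators are locally central θ-monotone, and neither is θ-monotone.

## 3. ON THE LOCAL BOUNDEDNESS OF θ-MONOTONE OPERATORS

László also singles out the following theorem, which he proves by contradiction, using cluster points of normalized sequences. It has a direct proof by a device familiar from monotone operators, namely testing against finitely many surrounding points. Related results in Banach spaces can be found in [1, 2].

**Theorem 3.1** (László [8, Theorem 2.5]). *Let $T:\mathbb R^n\to2^{\mathbb R^n}$ be θ-monotone and put $\Omega=\operatorname{int}D(T)$. If $\theta(\cdot,y)$ is lower semicontinuous on $\Omega$ for each $y\in\Omega$, then $T$ is locally bounded at every point of $\Omega$.*

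*Proof.* Let $x\in\Omega$, and let $e_1,\dots,e_n$ be the standard basis. Choose $\delta>0$ such that $Y=\{x\pm\delta e_i: 1\le i\le n\}\subseteq\Omega$, and fix $v_y\in Ty$ for each $y\in Y$. The finitely many functions $\theta(\cdot,y)$, $y\in Y$, are bounded below near $x$. So by (1) there are a constant $M$ and a neighborhood $U\subseteq\{z:\|z-x\|_1\le\delta/2\}$ of $x$ such that

$$\langle u,y-z\rangle\le\big(\|v_y\|-\theta(z,y)\big)\|y-z\|\le M\qquad(z\in U,\ u\in Tz,\ y\in Y).$$

Given $z\in U$ and $u\in Tz$, take $y\in Y$ with $\langle u,y-x\rangle=\delta\|u\|_\infty$. Then

$$\delta\|u\|_\infty=\langle u,y-z\rangle+\langle u,z-x\rangle\le M+\tfrac{\delta}{2}\|u\|_\infty ,$$

so $\|u\|_\infty\le 2M/\delta$. ∎

## 4. FINAL REMARKS AND COMMENTS

The addition of two inequalities that proves (2) already occurs in László's proof. What has been removed is the construction around it: the finite subcover, its minimality, the verification that consecutive balls overlap, the interlacing points, and the iterated summation. The proof of Theorem 2.3 invokes the local hypothesis at one point only.

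The shorter proofs for $\theta=0$ each use something that Theorem 2.3 does not assume. The subdivision in [3] and the equivalence relation in the first proof of [7] require the inequality for *every pair* of points in a neighborhood. Definition 2.1 supplies it only when one of the two points is the center, which at a given point is strictly weaker. For example, $Tx=x+2x^2\sin(1/x)$ with $T0=0$ satisfies $x\,Tx\ge0$ for $|x|\le\frac12$. Yet it is not monotone on any neighborhood of $0$, since its derivative equals $-1$ at the points $1/(2\pi k)$, $k\ge1$.

The second proof of [7] uses the continuity of $T$ to show that the extremal parameter is attained, and then passes beyond it in a separate step. Here the chain $x\sim p\sim z\sim q$ reaches the supremum and passes it in the same step. This is why multivalued operators need no separate treatment, and why no continuity of $T$ or θ is required.

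## REFERENCES

1. M. Alimohammady, M. Alizadeh, A. Jahangir, M. Ramazannejad and M. Roohi, θ-monotone operators and bifunctions, *Filomat*, **36**(6) (2022), 1819–1836.
2. M. H. Alizadeh, N. Hadjisavvas and M. Roohi, Local boundedness properties for generalized monotone operators, *J. Convex Anal.*, **19**(1) (2012), 49–61.
3. N. H. Chieu, G. M. Lee, B. S. Mordukhovich and T. T. A. Nghia, *Coderivative characterizations of maximal monotonicity for set-valued mappings*, arXiv:1501.00307.
4. P. L. Clark, *The instructor's guide to real induction*, arXiv:1208.0973.
5. L. R. Ford, Interval-additive propositions, *Amer. Math. Monthly*, **64** (1957), 106–108.
6. G. Kassay, C. Pintea and F. Szenkovits, On convexity of preimages of monotone operators, *Taiwanese J. Math.*, **13**(2B) (2009), 675–686.
7. P. D. Khanh, V. V. H. Khoa, J. E. Martínez-Legaz and B. S. Mordukhovich, Relationships between global and local monotonicity of operators, *J. Convex Anal.*, **32** (2025); arXiv:2403.20227.
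8. S. László, θ-monotone operators and θ-convex functions, *Taiwanese J. Math.*, **16**(2) (2012), 733–759.
9. S. László and A. Viorel, *Generalized monotone operators on dense sets*, arXiv:1310.4453.
10. G. J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.*, **29** (1962), 341–346.
11. R. M. F. Moss and G. T. Roberts, A creeping lemma, *Amer. Math. Monthly*, **75** (1968), 649–652.
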